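# Three Neurons Are Necessary and Sufficient for Simple Homogeneous Truncated-ReLU Graph Neural Networks to Capture FOC₂

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph neural networks (*GNNs*) classify the nodes of a graph by repeatedly updating a feature vector at each node. Barceló et al. [1] proved that every classifier definable in FOC₂, two-variable first-order logic with counting, is captured by a GNN with global readout (an *ACR-GNN*). For the fragment $\mathcal{ALCQ}$ no readout is needed. Their networks are *simple*, meaning that a layer consists of sums, one affine map and a truncated ReLU, and *homogeneous*, meaning that all layers share their parameters.

Later work has shown that GNNs capture more. Benedikt et al. [3] characterized truncated-ReLU networks with rational parameters by a modal logic with Presburger quantifiers. Hauke and Wałęga [8] and Funk and Kojelis [7] found first-order classifiers outside FOC₂ that ACR-GNNs capture; see [11] for a survey. The standard translations from logic to networks, however, spend a coordinate of the feature vector on each sub-formula, so their dimension is unbounded. We ask how many coordinates, or *neurons*, the theorem of [1] really needs.

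We determine this number for simple homogeneous truncated-ReLU networks in which, as in the proofs of [1], the initial vector of each color may depend on the formula. On the negative side, one small formula over three colors is not captured in dimension two, even with real parameters and any classification function. On the positive side, **every FOC₂ formula is captured in dimension three**, and every $\mathcal{ALCQ}$ formula is captured in dimension three without readout. We also show that every simple truncated-ReLU ACR-GNN with rational parameters is equivalent to a homogeneous one of dimension six, so constant dimension suffices for the larger class of [3] as well. Our networks output exactly 0 or 1 on graphs of all sizes. They pay for this with more layers and longer rational parameters, neither of which depends on the graph.

The closest results on GNNs of small dimension concern distinguishing nodes. Bravo et al. [5] match the Weisfeiler-Lehman test in dimension one with analytic activations and real weights. Kojelis and Lutz [10] do so with rational weights, assuming Schanuel's conjecture. These results do not provide a threshold that decides a given formula, and readout-free sigmoid networks cannot decide all $\mathcal{ALCQ}$ formulas with a margin [9]. Rosenbluth and Grohe [13] simulate general message-passing algorithms by recurrent GNNs, whose number of iterations depends on the input. Away from graphs, iterating a small network is known to be very expressive [4, 14, 15]. We borrow the storage of digits in a rational activation from Siegelmann and Sontag [14], and the extraction of data from the digits of a weight from Bartlett et al. [2]. The new difficulty is that the same few neurons must also send and receive sums over arbitrarily many nodes, in every layer.

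## 2 Graph Neural Networks

We use the setting of [1]. Graphs $G=(V,E,c)$ are finite, simple and undirected, and $c$ gives each node a color from a finite set $\mathrm{Col}$. We write $\mathcal N(v)$ for the set of neighbors of $v$ and $\overline{\mathcal N}(v)=V\setminus(\mathcal N(v)\cup\{v\})$ for its *non-neighbors*. Unless stated otherwise, the activation is the truncated ReLU $\sigma(x)=\max(0,\min(1,x))$.

A *simple ACR-GNN* starts with a row vector $\boldsymbol f_v=\iota(c(v))$ at each node. Each of its $L$ layers computes

$$\boldsymbol f'_v=\sigma\Big(\boldsymbol f_v\boldsymbol C+\sum_{u\in\mathcal N(v)}\boldsymbol f_u\boldsymbol A+\sum_{u\in\overline{\mathcal N}(v)}\boldsymbol f_u\boldsymbol B+\boldsymbol b\Big). \tag{1}$$

A function $\mathrm{CLS}$ then maps the last vector to true or false. In [1] the second sum is a readout over all of $V$. This is the same architecture, since readout matrix $\boldsymbol B$, neighbor matrix $\boldsymbol A-\boldsymbol B$ and self matrix $\boldsymbol C-\boldsymbol B$ give (1). The network is an *AC-GNN* if $\boldsymbol B=0$ in all layers.

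The network is *homogeneous* if $\boldsymbol C,\boldsymbol A,\boldsymbol B,\boldsymbol b$ are the same in all layers. The common length of the vectors is then its *dimension*, and their coordinates are its *neurons*. It is *rational* if its matrices, biases and initial vectors are rational. By *time $t$* we mean the state after $t$ layers.

We regard $\iota$ as part of the network. The proofs in [1] also choose it according to the formula; a literal one-hot input would force a homogeneous network to have dimension $|\mathrm{Col}|$. Corollary 4.2 treats one-hot inputs padded with zeros.

## 3 Dimension and Logics

The logic FOC₂ has two variables, the color predicates, the edge relation, equality, Boolean connectives and the quantifiers $\exists^{\ge N}$. A network *captures* a unary formula if the two agree on every node of every graph.

It is convenient to write formulas as programs. A *program* is a list $P_1,\dots,P_s$ of node properties, and it defines $P_s$. Each line has one of the following forms, where $P,P'$ are earlier lines and $N\ge1$:

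1. $v$ has a given color;
2. $v$ satisfies neither $P$ nor $P'$;
3. fewer than $N$ neighbors of $v$ satisfy $P$;
4. fewer than $N$ non-neighbors of $v$ satisfy $P$.

Lines of form 2 generate all Boolean combinations, so $\mathcal{ALCQ}$ corresponds to programs without form 4. The following normal form is used in [1] and goes back to Lutz et al. [12].

**Proposition 3.1** ([1, 12]). *Every unary FOC₂ formula is equivalent to a program.*

To recall the induction, consider $\exists^{\ge N}u\,\chi(v,u)$. The formula $\chi$ is a Boolean combination of $E(v,u)$, $v=u$, formulas in $v$ alone (including closed ones), and formulas in $u$ alone. Split into cases on the truth values of the formulas in $v$. The witnesses then fall into three groups, namely $v$ itself, neighbors and non-neighbors, each selected by a unary condition. Take the disjunction over all ways of distributing $N$ among the groups.

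Our first result limits how far the dimension can be reduced. Let

$$\psi(v):=\mathrm{Red}(v)\wedge\exists u\big(E(v,u)\wedge \mathrm{Green}(u)\big)\wedge\exists u\big(\neg E(v,u)\wedge \mathrm{Green}(u)\big).$$

**Proposition 3.2.** *Suppose that $\mathrm{Col}$ contains red, blue and green. No simple homogeneous truncated-ReLU ACR-GNN of dimension at most two captures $\psi$. This holds for all real parameters and initial vectors, every number of layers, and every classification function.*

Intuitively, a neuron that receives a message from very many nodes saturates and loses its content. If both neurons do so at once, a node forgets its color. A network that avoids this cannot look for a green node among both the neighbors and the non-neighbors. The proof is in Appendix A.

This leaves two questions. Does a third neuron suffice for all of FOC₂? And does some fixed dimension suffice for everything that rational networks of this architecture can express? We answer both positively.

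## 4 FOC₂ and Classifiers of Constant Dimension

The following strengthens Theorems 4.1 and 4.2 of [1].

**Theorem 4.1.** *For every unary FOC₂ formula there is a rational simple homogeneous truncated-ReLU ACR-GNN of dimension three whose third neuron ends with value 1 at the nodes satisfying the formula and 0 at all others. For $\mathcal{ALCQ}$ formulas it can be taken to be an AC-GNN.*

*If the formula is given by a program with $s$ lines and thresholds at most $M\ge1$, then the number of layers and the bit length of the parameters and initial vectors are $O(s^2\log(2sM))$.*

By Proposition 3.2, the dimension is optimal for FOC₂ over three or more colors.

In the construction, the first neuron holds a binary string, the *tape*, which loses its leading digit in each layer. The second holds that digit. The third *spikes*, that is, takes the value 1, when a long run of ones reaches the front of the tape, unless enough other nodes inhibit it. Digits inhibit neighbors and spikes inhibit non-neighbors. The digits after the run determine how much inhibition is enough.

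No neuron is left for storing the result of a test. Instead, every spike adds the same number $\delta$ to the tape, and the digits of $\delta$ alter the later tests that need the result. We place the tests at times with pairwise distinct differences. Each part of $\delta$ then connects exactly one pair of tests, and its other copies land on unused stretches of tape. The details are in Appendix B, which also proves two variants.

**Corollary 4.2.** *Every unary FOC₂ formula is captured by a rational simple homogeneous ACR-GNN*

*(a) of dimension $|\mathrm{Col}|+3$, with truncated ReLU and one-hot inputs padded with zeros; and by one*

*(b) of dimension five, with ordinary ReLU.*

For the second question, we must compare signed sums of unbounded counts. We add two neurons that assemble exact integer messages from the passing digits, and one that receives them.

**Theorem 4.3.** *Let $\mathcal A$ be a rational simple truncated-ReLU ACR-GNN, not necessarily homogeneous, with any dimensions and any classification function. There is a rational simple homogeneous truncated-ReLU ACR-GNN of dimension six whose third neuron ends with value 1 at the nodes accepted by $\mathcal A$ and 0 at all others.*

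The proof is in Appendix C.

## 5 Costs and Open Questions

Our constructions rely on exact arithmetic, with a precision that grows with the formula. They concern expressiveness, and we make no claim that training finds these networks. The bound three is optimal for FOC₂, but we do not know whether two neurons suffice for $\mathcal{ALCQ}$. Nor do we know whether the dimensions in Corollary 4.2 and Theorem 4.3 can be lowered.

## A Proof of Proposition 3.2

We saturate neurons with large sums, an idea also used in [9]. Suppose that a network with $L$ layers captures $\psi$. By padding, we may assume that its dimension is two. Let $\boldsymbol A_i,\boldsymbol B_i$ be the $i$-th columns of the matrices in (1), and let $U_i\subseteq\mathbb R^2$ be their span. A vector is *silent for neuron $i$* if it is orthogonal to $U_i$. A node holding such a vector contributes nothing to the two sums received by neuron $i$.

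**Choice of multiplicities.** Let $F_0$ consist of the initial vectors of the three colors. Let $F_{t+1}$ consist of all $\boldsymbol f'$ such that, for some $\boldsymbol f\in F_t$,

$$f'_i\in\{0,\ 1,\ \sigma((\boldsymbol f\boldsymbol C+\boldsymbol b)_i)\}\qquad(i=1,2).$$

These sets are finite. For each neuron $i$, each subset $J$ of the three colors, and all choices of $\boldsymbol f_c\in F_0\cup\dots\cup F_L$, consider the polynomials

$$\sum_{c\in J}n_c\,\boldsymbol f_c\cdot\big(\boldsymbol A_i+(\ell-1)\boldsymbol B_i\big),\qquad \sum_{c\in J}n_c\,\boldsymbol f_c\cdot\boldsymbol A_i,\qquad \sum_{c\in J}n_c\,\boldsymbol f_c\cdot\boldsymbol B_i \tag{2}$$

in the variables $n_{\rm red},n_{\rm blue},n_{\rm green},\ell$. Fix integer values, all at least 2, at which none of these finitely many polynomials vanishes unless it is identically zero. The first polynomial is identically zero exactly when all $\boldsymbol f_c$ with $c\in J$ are silent for $i$.

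**Three graphs.** Let $m$ be large. The graph $G_\infty$ consists of $\ell$ disjoint cliques, each with $mn_c$ nodes of each color $c$. The graphs $G_1$ and $G_0$ are defined in the same way, except that each clique has one green node or none, respectively. Call red and blue *abundant* in all three graphs, and green abundant in $G_\infty$ only. By symmetry, within each graph all nodes of one color hold the same vector at any time.

Red nodes satisfy $\psi$ in $G_1$ and $G_\infty$, but not in $G_0$. Blue nodes never do. A red and a blue node in one clique have the same closed neighborhood, so once their vectors agree, they agree forever. Hence *the red and blue vectors differ at all times $t\le L$ in $G_1$ and in $G_\infty$.*

**Observation A.1.** *For sufficiently large $m$ the following holds. Consider one of the three graphs and a time $t<L$ at which the abundant colors have vectors in $F_t$.*

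*(a) If one of these vectors is not silent for $i$, then at time $t+1$ neuron $i$ has the same value at all nodes. This value is 0 or 1 and is determined by the abundant vectors.*

*(b) In $G_1$ and $G_\infty$, there is a neuron for which all abundant vectors are silent.*

*Proof.* In (a), the argument of $\sigma$ at any node is $mP+O(1)$, where $P\neq0$ is the value of the first polynomial in (2) for the abundant colors. The error comes from the bias, the node's own vector and at most $\ell$ non-abundant nodes, so it is bounded independently of $m$. There are finitely many possible values of $P$, so one large $m$ serves for all. If (b) failed, then by (a) the red and blue vectors would agree at time $t+1$. □

In $G_\infty$, each neuron therefore either saturates or receives zero in each layer. By induction, all vectors of $G_\infty$ at time $t$ lie in $F_t$. We distinguish three cases.

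*Case 1: $U_1=U_2$.* By (b), all vectors of $G_\infty$ are silent for both neurons at every time $t<L$. By induction, red and blue nodes then have the same vectors in $G_0$ as in $G_\infty$. The network accepts the red nodes of $G_0$, a contradiction.

*Case 2: $U_1+U_2=\mathbb R^2$.* We prove two statements by induction on $t\le L$:

- the red and blue vectors lie in $F_t$ and are the same in $G_0$ and $G_1$;
- if $t<L$, there is a neuron for which all three vectors of $G_1$ are silent.

For $t=0$, the second statement is (b) applied to $G_\infty$. Assume both at a time $t<L$. Let $j$ be the neuron given by the second statement, and let $i$ be the other one. Only the zero vector is silent for both neurons, and the red and blue vectors differ, so one of them is not silent for $i$. By (a), neuron $i$ takes one common value, 0 or 1, at all nodes of both graphs. Neuron $j$ receives zero in both graphs. This proves the first statement at time $t+1$.

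At that time the three vectors of $G_1$ agree in coordinate $i$, and the red and blue ones differ. So the green vector is an affine combination of the other two. If $t+1<L$, then (b) gives a neuron for which the red and blue vectors are silent, and the green one is silent for it too. This completes the induction. At time $L$, red nodes are classified alike in $G_0$ and $G_1$, a contradiction.

*Case 3: neither of the above.* Then one space is zero and the other is a line, say $U_1=0$ and $\dim U_2=1$. Suppose first that $\boldsymbol B_2\ne0$, so that $\boldsymbol B_2$ spans $U_2$. Let $G$ consist of $m$ disjoint cliques with $n_c$ nodes of each color $c$, and let $G'$ be the edgeless graph on the same nodes.

We claim that at each time $t$ all nodes of color $c$, in both graphs, hold one vector $\boldsymbol f_c\in F_t$. In the induction step, neuron 1 receives zero. If all $\boldsymbol f_c$ are silent for neuron 2, it receives zero too. Otherwise its argument at every node of both graphs is $m\sum_c n_c\boldsymbol f_c\cdot\boldsymbol B_2+O(1)$. The sum is nonzero by the choice of the $n_c$, so for large $m$ the neuron saturates in the same way everywhere. This proves the claim. But red nodes satisfy $\psi$ in $G$ and not in $G'$, a contradiction.

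If $\boldsymbol B_2=0$, then $\boldsymbol A_2\neq0$, and we use the complements of $G$ and $G'$. Complementation preserves $\psi$ and exchanges the roles of $\boldsymbol A$ and $\boldsymbol B$. □

## B Proof of Theorem 4.1 and Corollary 4.2

We first describe the tape of a single node, then the network, and finally the tests. We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a condition.

**The tape.** Fix an integer $M\ge1$.

**Definition B.1.** A *schedule* with $n$ *gates* consists of expressions in variables $\xi_1,\dots,\xi_n$ of the form

$$a_j=a_j^0+\tfrac12\sum_{i<j}\alpha_{ij}\xi_i,\qquad e_j=e_j^0+\sum_{i<j}\beta_{ij}\xi_i\qquad(1\le j\le n).$$

The coefficients $a_j^0,\alpha_{ij}$ are nonnegative integers, and $e_j^0,\beta_{ij}$ are integers. Only the $e_j^0$ may depend on the color of the node.

The variable $\xi_j$ will be the output of gate $j$. Let $\Lambda$ be the sum of the absolute values of all coefficients, maximized over the colors. Let $h$ be least with $2^h>8\Lambda+20M$, and put

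$$k=2h+2,\qquad H=k+3h.$$

By Erdős and Turán [6], there are positive integers $p_1<\dots<p_n=O(n^2)$ whose differences $p_j-p_i$, for $i<j$, are all distinct. *Slot $q$* consists of the times $qH,\dots,qH+H-1$. Gate $j$ occupies slot $p_j$, and all other slots are *idle*. Put $t_j=p_jH+3h$ and call $\{t_j-1,t_j,t_j+1\}$ the *window* of gate $j$.

For $0\le q\le2p_n$, let $T_q^0=(a_j^0+1)2^k-e_j^0$ if $q=p_j$, and $T_q^0=2^h$ if $q$ is idle. Define

$$\lambda_{ij}=\alpha_{ij}2^{k-1}-\beta_{ij},\qquad \delta=2^{2-k}\sum_{i<j}\lambda_{ij}2^{-H(p_j-p_i)},$$

$$x(0)=\sum_{q=0}^{2p_n}T_q^0\,2^{-H(q+1)},\qquad K=2^{H(2p_n+1)}.$$

The number $x(0)$ may depend on the color, but $\delta$ and $K$ do not.

A sequence $z(0),z(1),\dots$ of zeros and ones is *admissible* if it vanishes outside the windows. Such a sequence gives values to the variables, and hence to $a_j$ and $e_j$, by

$$\xi_j=4z(t_j-1)+2z(t_j)+z(t_j+1).$$

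It also determines the sequences

$$y(\tau)=[x(\tau)\ge\tfrac12],\qquad x(\tau+1)=2x(\tau)-y(\tau)+\delta z(\tau),\qquad D(\tau)=2^k(1-x(\tau)). \tag{3}$$

**Lemma B.2.** *For every admissible sequence the following hold.*

*(a) At all times, $x(\tau)\in[0,1)$ and $Kx(\tau)$ is an integer.*

*(b) In idle slots, $D(\tau)>20M$.*

*(c) Suppose that $a_j$ is 1 or an even integer, and that $e_j>7M$. Then the values of $y$ from the start of slot $p_j$ through time $t_j-1$ spell $a_j$ in binary, with $3h$ digits. Moreover,*

$$2^\nu(e_j-1)<D(t_j+\nu)\le2^\nu e_j$$

*for $\nu=0,1$, and also for $\nu=-1$ if $a_j=1$. At all other times of the slot, $D(\tau)>20M$.*

*Proof.* Let $\xi_\ell(\tau)\in\{0,\dots,7\}$ be the part of $\xi_\ell$ contributed by times before $\tau$. For $0\le q\le 2p_n$, put

$$T_q(\tau)=T_q^0+\sum\xi_\ell(\tau)\lambda_{ij},$$

where the sum ranges over all $\ell$ and $i<j$ with $p_\ell+p_j-p_i=q$. Each pair $(i,j)$ occurs at most once in this sum.

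If $q=p_{j'}$, distinctness of the differences forces $(i,j)=(\ell,j')$. Thus $T_q(\tau)$ equals $(a_{j'}+1)2^k-e_{j'}$, evaluated at the $\xi_i(\tau)$. This is an integer between $2^k-7\Lambda>0$ and $(4\Lambda+1)2^k+7\Lambda<2^{k+h}$. If $q$ is idle, then $T_q(\tau)=\alpha2^{k-1}+\gamma$ with integers $0\le\alpha<2^h$ and $0<\gamma<2^{h+1}$.

Write each $T_q(\tau)$ as a word of $H$ binary digits. Every such word starts with $2h$ zeros. The word of an idle slot has no $h+2$ consecutive ones, because $k-1>h+1$ leaves a zero between the digits of $\alpha$ and those of $\gamma$.

We claim that the binary expansion of $x(\tau)$ is the concatenation $T_0(\tau)T_1(\tau)\cdots T_{2p_n}(\tau)00\cdots$ with its first $\tau$ digits deleted. This holds for $\tau=0$, and passing to $2x(\tau)-y(\tau)$ deletes one more digit. If $z(\tau)=0$, no word changes. If $z(\tau)=1$, then $\tau=t_\ell+\nu$ with $|\nu|\le1$, and $\xi_\ell(\tau+1)-\xi_\ell(\tau)=2^{1-\nu}$. Only the words of later slots change. The number represented by the remaining digits changes by

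$$2^{\tau+1}\sum_{i<j}2^{1-\nu}\lambda_{ij}2^{-H(p_\ell+p_j-p_i+1)}=\delta,$$

as required by (3). This proves the claim and (a).

If one of the first $h+2$ digits of $x(\tau)$ is zero, then

$$D(\tau)>2^{k-h-2}=2^h>20M. \tag{4}$$

This gives (b).

For (c), all earlier windows have ended when slot $p_j$ starts. Throughout the slot its word is therefore $a_j2^k+(2^k-e_j)$, where $0\le a_j<2^h$ and $0<e_j<2^h$. Its first $3h$ digits spell $a_j$. Hence (4) applies at all times of the slot before $t_j$ if $a_j$ is even, and before $t_j-1$ if $a_j=1$.

Now let $0\le\nu\le k-h$, or let $\nu=-1$ and $a_j=1$. At time $t_j+\nu$, the remaining $k-\nu$ digits of the word spell $2^{k-\nu}-e_j$. So $D(t_j+\nu)=2^\nu(e_j-\theta)$, where $\theta\in[0,1)$ comes from the later words. This gives the stated bounds, and it gives $D>28M$ for $2\le\nu\le k-h$. After that, fewer than $h$ digits of the word remain and a zero follows them, so (4) applies again. □

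**The network.** The neurons are $x,y,z$, and the initial vector is $(x(0),0,0)$. At a node $v$, abbreviate

$$X=2x_v-y_v+\delta z_v,\qquad I=\sum_{u\in\mathcal N(v)}(y_u-z_u)+\sum_{u\in\overline{\mathcal N}(v)}z_u .$$

Every layer computes

$$\begin{aligned}
x'_v&=\sigma(X),\\
y'_v&=\sigma\big(1+K(X-\tfrac12)\big),\\
z'_v&=\sigma\big(1+K(X-1)+K2^{-k}(8M+12M(y_v-z_v)-I)\big).
\end{aligned}\tag{5}$$

This has the form (1), with rational parameters.

**The schedule of a program.** Take a program for the formula, with $s$ lines and thresholds at most $M$. A gate *represents* a property if its output $\xi$ is 2 at the nodes with the property and 0 elsewhere. We use three kinds of gates. In the table, $\zeta$ is an affine expression in earlier outputs with integer coefficients and nonnegative value, and gate $i$ represents a property $P$.

| Gate $j$ | $a_j$ | $e_j$ | Claimed output |
|---|---|---|---|
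| zero test | $0$ | $8M+4M\zeta$ | $\xi_j=2[\zeta=0]$ |
| neighbor test | $\xi_i/2$ | $8M-N+1+6M\xi_i$ | $\xi_j$ is 2 if fewer than $N$ neighbors satisfy $P$, and is 0 or 1 otherwise |
| non-neighbor test | $\xi_i/2$ | $8M-N+1$ | $\xi_j-2\xi_i$ is 2 if fewer than $N$ non-neighbors satisfy $P$, and is 0 or 1 otherwise |

We translate the lines in order. Let gates $i,i'$ represent the earlier lines $P,P'$.

*Form 1:* use a zero test in which $\zeta$ is 0 for the given color and 1 for the others.

*Form 2:* use a zero test with $\zeta=\xi_i+\xi_{i'}$.

*Form 3:* use a neighbor test $j$, followed by a zero test with $\zeta=2-\xi_j$.

*Form 4:* use a non-neighbor test $j$, followed by a zero test with $\zeta=2+2\xi_i-\xi_j$.

If the earlier gates have their claimed outputs, then each $\zeta$ is nonnegative, and the claimed output of each zero test represents its line. Also $a_j\in\{0,1\}$ and $e_j>7M$ for every gate, so Lemma B.2(c) applies.

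**Correctness.** Fix a graph. We prove the following by induction on $\tau$, simultaneously for all nodes:

- up to time $\tau$, the values of $z$ are 0 or 1, vanish outside the windows, and satisfy $z\le y$;
- up to time $\tau$, the values of $x$ and $y$ are those of (3);
- all gates whose windows have ended have their claimed outputs.

This holds at time 0, since $x(0)<\frac12$. Assume it at time $\tau$. Extend the values of $z$ at each node by zeros to an admissible sequence; the extension does not affect $x(\tau+1)$ in (3). By Lemma B.2(a), $X=x(\tau+1)$ lies in $[0,1)$, and the arguments of the last two activations in (5) are integers. So $x$ and $y$ continue to follow (3), $z(\tau+1)$ is 0 or 1, and

$$z(\tau+1)=1\iff D(\tau+1)+I(\tau)\le8M+12M\big(y(\tau)-z(\tau)\big). \tag{6}$$

Since $I(\tau)\ge0$, a spike requires $D(\tau+1)\le20M$. This implies $y(\tau+1)=1$. By Lemma B.2(b) and (c), it also implies that $\tau+1$ lies in a window.

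It remains to check the output of a gate. Write $t,a,e$ for $t_j,a_j,e_j$. By Lemma B.2(c), every node has $y(t-2)=0$ and $y(t-1)=a$. In particular $z(t-2)=0$ and $I(t-2)=0$.

*Time $t-1$.* A node with $a=0$ does not spike. At a node with $a=1$ we have $(e-1)/2<D(t-1)\le e/2$, and the right side of (6) is $8M$. In a neighbor test $e>19M$, so the node does not spike. In a non-neighbor test $e\le8M$, so it does. Thus $z(t-1)=a$ in a non-neighbor test, contributing $4a=2\xi_i$ to the output. In the other gates $z(t-1)=0$.

*Time $t$.* We have $e-1<D(t)\le e$, and the other terms of (6) are integers. We may therefore replace $D(t)$ by $e$.

- In a zero test, $I(t-1)=0$ and the right side is $8M$. The node spikes exactly when $\zeta=0$.
- In a neighbor test, $I(t-1)$ counts the neighbors satisfying $P$. The right side is $8M+12Ma$, and $e=8M+12Ma-N+1$. The node spikes exactly when $I(t-1)<N$.
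- In a non-neighbor test, $y(t-1)=z(t-1)$ at all nodes. So $I(t-1)$ counts the non-neighbors satisfying $P$, and the right side is $8M$. The node spikes exactly when $I(t-1)<N$.

*Time $t+1$.* We have $D(t+1)>2(e-1)\ge14M$. If the node spiked at time $t$, the right side of (6) is $8M$, so it does not spike again. In a zero test with $\zeta\ge1$, we have $D(t+1)>2(12M-1)>20M$, so there is no spike either. The only remaining case is a counting test with no spike at time $t$, and there the table allows both values of $z(t+1)$.

This proves the claimed outputs and completes the induction.

The last gate is the zero test for $P_s$. With $L=t_n$ layers, the final value of $z$ is therefore the truth value of the formula. We have $n\le2s$ and $\Lambda=O(sM)$, so $H=O(\log(2sM))$. Hence $L$ and $\log K$ are $O(s^2\log(2sM))$, and so are the bit lengths of all parameters and initial vectors.

For an $\mathcal{ALCQ}$ formula there are no non-neighbor tests. Delete the second sum from $I$, which gives an AC-GNN. We still have $I\ge0$. The exact value of $I$ was used only at the times $t_j-2$ and $t_j-1$, when the deleted sum is zero. So the proof is unchanged. □

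**Proof of Corollary 4.2.** For (a), add $|\mathrm{Col}|$ neurons that initially hold the one-hot vector and are set to 0 by every layer. Start with $x=y=z=0$. Add to $X$ each new neuron, multiplied by the number $x(0)$ of its color. Since slot 0 is idle, the first layer produces $(x,y,z)=(x(0),0,0)$. The previous computation follows, one layer later.

For (b), the argument $X$ always lies in $[0,1)$, so ReLU can replace $\sigma$ in the first neuron. Represent each of $y$ and $z$ as a difference of two neurons, both initially zero, using $\sigma(w)=\mathrm{ReLU}(w)-\mathrm{ReLU}(w-1)$. □

## C Proof of Theorem 4.3

**From networks to programs.** This step follows the finite-range argument of [3]. We show that $\mathcal A$ is equivalent to a program with lines of forms 1 and 2 and *linear tests*

$$\sum_{u\in\mathcal N(v)}g_1(u)+\sum_{u\in\overline{\mathcal N}(v)}g_2(u)<\Theta. \tag{7}$$

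Here $g_1,g_2$ take prescribed integer values on each class of a partition of the nodes by earlier lines. The integer $\Theta\ge1$ is the same in all tests.

The vectors of $\mathcal A$ at each time $t$ lie in a finite set $\Phi_t$ that does not depend on the graph. Indeed, by induction their entries have a common denominator, and for $t\ge1$ they lie in $[0,1]$. For $t=0$, the properties "the vector at time $t$ is $\boldsymbol f$", with $\boldsymbol f\in\Phi_t$, are Boolean combinations of colors.

Suppose that we have lines for these properties at time $t$. Fix the node's own vector, a coordinate, and a possible positive value of that coordinate at time $t+1$. After clearing denominators, the condition that the coordinate is at least this value reads $S\ge N$. Here $S$ has the form of the left side of (7), and $N$ is an integer. The properties for time $t+1$ are Boolean combinations of those for time $t$ and finitely many such conditions. Acceptance is a disjunction of properties for time $L$.

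If $N\le0$, replace $S\ge N$ by the negation of $-S\ge1-N$. All thresholds are now positive. Let $\Theta$ be a positive common multiple of them and rescale each condition. This gives the required program.

**The schedule.** Choose $m\ge1$ such that all values of all $g_1,g_2$ have absolute value below $2^{m-1}$. For a pair of such integers, write

$$g_1+2^{m-1}=\sum_{i<m}b_i2^i,\qquad g_2+2^{m-1}=\sum_{i<m}b'_i2^i$$

with binary digits $b_i,b'_i$. Let $\langle g_1,g_2\rangle$ be the even integer with binary representation

$$1\;1\;b'_0\,b_0\;b'_1\,b_1\cdots b'_{m-1}\,b_{m-1}\;1\;0 .$$

We use Definition B.1 with $M=1$ and one gate per line. For a line of form 1 or 2, put $a_j=\langle0,0\rangle$ and $e_j=8+4\zeta$, with $\zeta$ as in Appendix B. For a linear test, put

$$a_j=\tfrac12\sum_i\langle g_{1,i},g_{2,i}\rangle\,\xi_i,\qquad e_j=8.$$

Here $i$ ranges over the gates representing the classes of the partition, and $g_{1,i},g_{2,i}$ are the values on class $i$. If the earlier gates represent their lines, then $a_j=\langle g_1(v),g_2(v)\rangle$ at node $v$, where we take $g_1=g_2=0$ for forms 1 and 2. In that case Lemma B.2(c) applies. Note that $\Lambda\ge2^{2m+3}$, so $h\ge2m+4$.

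**The network.** The neurons are $x,y,z,w_1,w_2,r$. Initially $x=x(0)$ and the others are zero. The updates of $x$ and $y$ are as in (5). With $\varepsilon=2^{-m-2}$ and $\kappa=2^{m-1}+\varepsilon$, the others are

$$\begin{aligned}
w'_{1,v}&=\sigma\big(\tfrac12(w_{2,v}+y_v)-\varepsilon\big),\qquad w'_{2,v}=\sigma(w_{1,v}),\\
r'_v&=\sigma\Big(1-\Theta+\sum_{u\in\mathcal N(v)}(2^mw_{1,u}-\kappa y_u)+\sum_{u\in\overline{\mathcal N}(v)}(2^mw_{2,u}-\kappa y_u)\Big),\\
z'_v&=\sigma\big(1+K(X-1)+8K2^{-k}(1-r_v)\big).
\end{aligned}$$

**Correctness.** As in Appendix B, we use induction on time. The hypothesis is that $z$ is 0 or 1 and vanishes except at the times $t_j$, that $x,y$ follow (3), and that all completed gates represent their lines.

By Lemma B.2(a), $x$ and $y$ continue to follow (3), and $K2^{-k}(8-D(\tau+1))$ is an integer. Hence $D(\tau+1)>8$ forces $z(\tau+1)=0$, whatever the value of $r(\tau)\in[0,1]$. By parts (b) and (c) of the lemma, this covers all times except those $t_j$ for which $e_j=8$. At such a time $7<D(t_j)\le8$, so

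$$z(t_j)=1-r(t_j-1)\qquad\text{provided that }r(t_j-1)\in\{0,1\}. \tag{8}$$

We now compute $r(t-1)$ for $t=t_j$. For $\tau\ge1$ we have

$$w_1(\tau+1)=\sigma\big(\tfrac12(w_1(\tau-1)+y(\tau))-\varepsilon\big).$$

So $w_1(t-2)$ results from applying the map $w\mapsto\sigma(\frac12(w+y)-\varepsilon)$ with the digits $\dots,y(t-5),y(t-3)$ in turn. By Lemma B.2(c) and $h\ge2m+4$, this sequence of digits ends with $m+2$ zeros, then a one, then $b_0,\dots,b_{m-1}$.

The first $m+1$ of these zeros bring any $w\in[0,1]$ down to at most $2^{-m-1}$, and the next makes it exactly 0. After the one and $i\le m$ further digits, the argument of $\sigma$ is below 1 and at least $2^{-i-1}-\varepsilon(2-2^{-i})>0$. So no truncation occurs during these steps, and

$$w_1(t-2)=2^{-m-1}+\sum_{i<m}b_i2^{i-m}-\varepsilon(2-2^{-m})=2^{-m}(g_1+\kappa).$$

The digits of the other parity give $w_2(t-2)=w_1(t-3)=2^{-m}(g_2+\kappa)$ in the same way. Since $y(t-2)=1$ at every node,

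$$r(t-1)=\Big[\sum_{u\in\mathcal N(v)}g_1(u)+\sum_{u\in\overline{\mathcal N}(v)}g_2(u)\ge\Theta\Big].$$

For a line of form 1 or 2 this value is 0, so $z(t)=[\zeta=0]$. For a linear test, (8) shows that $z(t)$ is the truth value of (7). In both cases $\xi_j=2z(t)$ represents the line, which completes the induction. With $t_n$ layers, the final value of $z$ is the classification given by $\mathcal A$. □
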